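\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{mathabx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Convergence of Adam]{A Short Proof of the
  Convergence of Adam for Lipschitz Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the theorems of Ferrera and G\'omez Gil on
  the local and global exponential convergence of Adam for nonsmooth
  objective functions, for their whole range of parameters. Each step of
  Adam is written as a gradient step plus two small errors, and the
  triangle inequality gives a contraction from the first iteration on.
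  The same estimate yields the global theorem, under fewer hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

The Adam algorithm of Kingma and Ba \cite{KB} is a standard tool for the
training of neural networks, although it may fail to converge
\cite{RKK}. For a $C^2$ objective function with a nondegenerate minimum,
Bock and Wei{\ss} \cite{BW} proved local exponential convergence, and
sharp rates were found by Dereich, Jentzen and Riekert \cite{DJR}. For
nonsmooth functions, convergence to stationarity is studied in
\cite{XHLT} and \cite{L}. Ferrera and G\'omez Gil \cite{FG} obtained
exponential convergence for nonsmooth functions whose gradient, where it
exists, satisfies two inequalities near the minimum. They prove a local
theorem \cite[Theorem 2.11]{FG} and a global one
\cite[Theorem 4.1]{FG}.

Our purpose is to prove both theorems more simply. The only earlier
proof we know is the one in \cite{FG}. Following \cite{BW}, it splits the
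iteration into an autonomous map and a perturbation caused by the bias
correction. It shows that the map contracts and that the perturbation
decays, and then controls the initial steps, when the perturbation is
still large. For the global theorem it adds a separate descent argument
in the style of \cite{DMU}.

We need neither the splitting nor the descent argument. The bias
correction only changes the length of the step, and all the lengths that
occur lie in an interval where a plain gradient step contracts. A
gradient step of length $s$ reduces the distance to the minimum by a
fraction $s\delta/2$, where $\delta$ is the constant in \eqref{H} below.
The momentum costs at most $s\delta/4$, and the adaptive denominator at
most $s\delta/8$. The gain and the costs are all proportional to $s$, so
every step contracts, including the first ones. This is
Lemma~\ref{step}, and both theorems follow from it by induction.

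The ingredients are standard. The passage to generalized gradients by
convexity and the use of a weighted maximum norm come from \cite{FG}.
The estimate for a gradient step is well known, see
\cite[Proposition 1]{GIGM}, and so is the principle that gradient descent
tolerates small relative errors \cite[Chapter 4]{P}. The benefit of a
large $\varepsilon$ or of $\beta_2$ near $1$, which we use in
Section~\ref{sec:basin}, is known for smooth functions
\cite{DMU,ZRSKK,ZCSSL}. Our proofs do not invoke any of these results.

We keep the setting of \cite{FG}. We write $\Vert\cdot\Vert$ for the
Euclidean norm and $B(w,R)$ for its open balls. Products, quotients and
roots of vectors are taken coordinate by coordinate, and a scalar added
to a vector is added to each coordinate. Thus
$\Vert pu\Vert\le(\max_i|p_i|)\Vert u\Vert$, and in particular
$\Vert u^2\Vert\le\Vert u\Vert^2$. The Clarke generalized gradient
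\cite{C} of a locally Lipschitz function $C:\mathbb{R}^N\to\mathbb{R}$
is the nonempty set
\[
  \partial C(w)=\operatorname{co}\Bigl\{\lim_k\nabla C(u_k):\
  u_k\to w,\ C\text{ is differentiable at each }u_k\Bigr\}.
\]

\begin{definition}
  Fix $\varepsilon>0$, $\beta_1,\beta_2\in[0,1)$ and positive numbers
  $\alpha_n$. \emph{Generalized Adam} produces, from a starting point
  $x_0$, states $x_n=(m_n,v_n,w_n)$ in
  $X=\mathbb{R}^N\times[0,\infty)^N\times\mathbb{R}^N$ by choosing
  $\zeta_n\in\partial C(w_n)$ and setting
  \begin{align*}
    m_{n+1}&=\beta_1m_n+(1-\beta_1)\zeta_n,\\
    v_{n+1}&=\beta_2v_n+(1-\beta_2)\zeta_n^2,\\
    w_{n+1}&=w_n-\alpha_n\frac{m_{n+1}}{\sqrt{v_{n+1}+\varepsilon}}.
  \end{align*}
  \emph{Adam} is the case
  $\alpha_n=\alpha\sqrt{1-\beta_2^{n+1}}\big/(1-\beta_1^{n+1})$, with
  $\alpha>0$.
\end{definition}

In \cite{FG}, $\zeta_n$ is the element of least norm of
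$\partial C(w_n)$, or the gradient if it exists. Here any choice is
allowed.

\section{Local Convergence}

Throughout the paper $C:\mathbb{R}^N\to\mathbb{R}$ is locally Lipschitz,
and there are $w^*\in\mathbb{R}^N$, $R\in(0,1)$ and $0<\delta\le\mu$
such that
\begin{equation}\label{H}
  \Vert\nabla C(w)\Vert\le\mu\Vert w-w^*\Vert,\qquad
  \langle\nabla C(w),w-w^*\rangle\ge\delta\Vert w-w^*\Vert^2
  \tag{H}
\end{equation}
at each $w\in B(w^*,R)$ where $C$ is differentiable. In all the proofs
we translate so that $w^*=0$. We start with a single gradient step.

\begin{lemma}\label{gradient}
  If $w\in B(w^*,R)$, $\zeta\in\partial C(w)$ and
  $0\le s\le\delta/\mu^2$, then
  \[
    \Vert\zeta\Vert\le\mu\Vert w-w^*\Vert,\qquad
    \Vert w-s\zeta-w^*\Vert\le
    \Bigl(1-\frac{s\delta}{2}\Bigr)\Vert w-w^*\Vert.
  \]
\end{lemma}

\begin{proof}
  The vectors $g$ with $\Vert g\Vert\le\mu\Vert w\Vert$ and
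  $\langle g,w\rangle\ge\delta\Vert w\Vert^2$ form a convex set. By
  \eqref{H} it contains all the limits in the definition of
  $\partial C(w)$, so it contains $\zeta$. Hence
  \[
    \Vert w-s\zeta\Vert^2\le(1-2s\delta+s^2\mu^2)\Vert w\Vert^2
    \le(1-s\delta)\Vert w\Vert^2,
  \]
  and $\sqrt{1-s\delta}\le1-s\delta/2$.
\end{proof}

Fix $A\ge1$ with $A>\mu$. We call the parameters
$\varepsilon,\alpha,\beta_1,\beta_2$ of Adam \emph{admissible} if they
satisfy the conditions of \cite[Theorem 2.11]{FG}:
\begin{equation}\label{admissible}
  \frac{\delta\sqrt\varepsilon}{2\mu^2}<\alpha\le
  \frac{\delta\sqrt\varepsilon}{2\mu^2}\Bigl(1+\frac{\delta}{4A}\Bigr),
  \qquad
  \beta_1=1-\frac{\delta\sqrt\varepsilon}{2\alpha\mu^2}.
\end{equation}
Such parameters exist for any $\varepsilon>0$ and $\beta_2\in[0,1)$. We
associate with them the number
\[
  \lambda=\max\Bigl\{\beta_1+(1-\beta_1)\frac{\mu}{A},\
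  1-\frac{\delta^2\sqrt{1-\beta_2}}{16\mu^2}\Bigr\}\in(0,1).
\]

\begin{lemma}\label{step}
  Consider Adam with admissible parameters. If for some $n$
  \[
    \Vert w_n-w^*\Vert\le\rho<R,\qquad \Vert m_n\Vert\le A\rho,\qquad
    \Vert v_{n+1}\Vert\le\frac{\varepsilon\delta}{4\mu},
  \]
  then $\Vert w_{n+1}-w^*\Vert\le\lambda\rho$ and
  $\Vert m_{n+1}\Vert\le A\lambda\rho$.
\end{lemma}

\begin{proof}
  Lemma \ref{gradient} gives $\Vert\zeta_n\Vert\le\mu\rho$, so
  $\Vert m_{n+1}\Vert\le\beta_1A\rho+(1-\beta_1)\mu\rho\le A\lambda\rho$.
  To estimate $w_{n+1}$, put
  \[
    b=\frac{\beta_1}{1-\beta_1},\qquad
    s=\frac{\alpha_n(1-\beta_1)}{\sqrt\varepsilon},\qquad
    p=\Bigl(1+\frac{v_{n+1}}{\varepsilon}\Bigr)^{-1/2}.
  \]
  The update then reads $w_{n+1}=w_n-sp(\zeta_n+bm_n)$, that is,
  \begin{equation}\label{identity}
    w_{n+1}=(w_n-s\zeta_n)-sb\,pm_n+s(1-p)\zeta_n.
  \end{equation}
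  By \eqref{admissible}, $1+b=1/(1-\beta_1)\le1+\delta/(4A)<2$. Thus
  $b\le\delta/(4A)$, and
  \[
    s=\frac{\delta}{2\mu^2}\,
    \frac{\sqrt{1-\beta_2^{n+1}}}{1-\beta_1^{n+1}}
    \quad\text{satisfies}\quad
    \frac{\delta\sqrt{1-\beta_2}}{2\mu^2}\le s\le\frac{\delta}{\mu^2}.
  \]
  Also $1-\delta/(8\mu)\le p_i\le1$ for all $i$, because
  $(1+t)^{-1/2}\ge1-t/2$ for $t\ge0$. We now bound the three terms of
  \eqref{identity}, the first one by Lemma \ref{gradient}:
  \[
    \Vert w_{n+1}\Vert\le\Bigl(1-\frac{s\delta}{2}\Bigr)\rho
    +s\,\frac{\delta}{4A}\,A\rho+s\,\frac{\delta}{8\mu}\,\mu\rho
    =\Bigl(1-\frac{s\delta}{8}\Bigr)\rho\le\lambda\rho.\qedhere
  \]
\end{proof}

It only remains to keep $v_n$ small. Let $x^*=(0,0,w^*)$ and
\[
  \Vert(m,v,w)\Vert_A=
  \max\Bigl\{\frac{\Vert m\Vert}{A},\frac{\Vert v\Vert}{A^2},
  \Vert w\Vert\Bigr\}.
\]

\begin{theorem}\label{local}
  Let $C$ satisfy \eqref{H}, consider Adam with admissible parameters,
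  and put
  \[
    r=\min\Bigl\{R,\frac{\varepsilon\delta}{4\mu A^2}\Bigr\},\qquad
    L=\max\Bigl\{\lambda,\ \beta_2+(1-\beta_2)\frac{\mu^2}{A^2}\Bigr\}<1.
  \]
  If $x_0\in X$ and $\Vert x_0-x^*\Vert_A<r$, then
  \[
    \Vert x_n-x^*\Vert_A\le L^n\Vert x_0-x^*\Vert_A
    \qquad\text{for all }n\ge0.
  \]
\end{theorem}

\begin{proof}
  Suppose that $\rho=\Vert x_n\Vert_A<r$. As $\rho<R<1$, Lemma
  \ref{gradient} gives $\Vert\zeta_n^2\Vert\le\mu^2\rho^2\le\mu^2\rho$,
  and therefore
  \[
    \Vert v_{n+1}\Vert\le\beta_2A^2\rho+(1-\beta_2)\mu^2\rho
    \le A^2L\rho\le\frac{\varepsilon\delta}{4\mu}.
  \]
  Together with Lemma \ref{step}, this shows that
  $\Vert x_{n+1}\Vert_A\le L\rho<r$. The result follows by induction.
\end{proof}

\begin{remark}
  The norm used in \cite{FG} is
  $\vvvert x\vvvert=\max\{\Vert m\Vert,\Vert v\Vert,A\Vert w\Vert\}$.
  Since $A\Vert x\Vert_A\le\vvvert x\vvvert\le A^2\Vert x\Vert_A$, we get
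  \[
    \vvvert x_n-x^*\vvvert\le AL^n\vvvert x_0-x^*\vvvert
    \qquad\text{for all }n\ge0.
  \]
  This is the conclusion of \cite[Theorem 2.11]{FG}, with $K=A$ and
  $n_0=0$.
\end{remark}

\section{Size of the Convergence Basin}\label{sec:basin}

The radius $r$ may be much smaller than $R$. If the moments start at
zero, however, Lemma \ref{step} applies on the whole ball $B(w^*,R)$
under one more condition on the parameters.

\begin{theorem}\label{basin}
  Let $C$ satisfy \eqref{H}, and consider Adam with admissible
  parameters such that
  \begin{equation}\label{large}
    \varepsilon\ge\frac{4\mu^3}{\delta}
    \min\Bigl\{1,\frac{1-\beta_2}{1-\lambda}\Bigr\}.
  \end{equation}
  If $m_0=v_0=0$ and $w_0\in B(w^*,R)$, then
  $\Vert w_n-w^*\Vert\le\lambda^n\Vert w_0-w^*\Vert$ for all $n\ge0$.
\end{theorem}

\begin{proof}
  The bounds $\Vert w_k\Vert\le\lambda^k\Vert w_0\Vert$ and
  $\Vert m_k\Vert\le A\lambda^k\Vert w_0\Vert$ hold for $k=0$. If they
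  hold for all $k\le n$, then $\Vert\zeta_k^2\Vert\le\mu^2\lambda^k$ for
  these $k$, so
  \[
    \Vert v_{n+1}\Vert
    \le\mu^2(1-\beta_2)\sum_{k=0}^n\beta_2^{n-k}\lambda^k
    \le\mu^2\min\Bigl\{1,\frac{1-\beta_2}{1-\lambda}\Bigr\}
    \le\frac{\varepsilon\delta}{4\mu}.
  \]
  By Lemma \ref{step} they hold for $k=n+1$.
\end{proof}

\begin{remark}\label{smalleps}
  Condition \eqref{large} does not force $\varepsilon$ to be large. Fix
  any $\varepsilon,\alpha,\beta_1$ as in \eqref{admissible}. For
  $\beta_2$ near $1$ we have
  $(1-\beta_2)/(1-\lambda)=16\mu^2\sqrt{1-\beta_2}/\delta^2$, so
  \eqref{large} holds once $\beta_2$ is close enough to $1$.
\end{remark}

\section{Global Convergence}

The global theorem of \cite{FG} has two stages. A run of Generalized
Adam, with suitable parameters, brings a point of $B(w^*,R)$ close to
$w^*$, and Adam is then restarted from there.

\begin{theorem}\label{global}
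  Let $C$ satisfy \eqref{H}, let $\varepsilon,\alpha,\beta_1,\beta_2$ be
  any admissible parameters, and let $r$ and $L$ be as in Theorem
  \ref{local}. There are parameters
  $\beta_1^*,\beta_2^*,\varepsilon^*,(\alpha_n)_n$ and an integer $n_0$
  such that, for every $w_0\in B(w^*,R)$:
  \begin{enumerate}[label=\textup{(\arabic*)}]
  \item Generalized Adam with these parameters, started at $(0,0,w_0)$,
    satisfies $\Vert w_{n_0}-w^*\Vert<r$.
  \item If the sequence is continued by Adam with parameters
    $\varepsilon,\alpha,\beta_1,\beta_2$, started anew at
    $(0,0,w_{n_0})$, then
    \[
      \Vert w_n-w^*\Vert\le L^n\Vert w_0-w^*\Vert
      \qquad\text{for all }n\ge0.
    \]
  \end{enumerate}
\end{theorem}

\begin{proof}
  For the first stage use Adam itself, with
  \[
    \beta_1^*=\beta_1,\qquad\beta_2^*=\beta_2,\qquad
    \varepsilon^*=4\mu^3/\delta,\qquad
    \alpha^*=\alpha\sqrt{\varepsilon^*/\varepsilon}.
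  \]
  These parameters are admissible, since \eqref{admissible} involves
  $\alpha$ and $\varepsilon$ only through $\alpha/\sqrt\varepsilon$. They
  give the same $\lambda$, and they satisfy \eqref{large}. By Theorem
  \ref{basin}, $\Vert w_n\Vert\le\lambda^n\Vert w_0\Vert$ during this
  stage, so (1) holds for any $n_0$ with $\lambda^{n_0}R\le r$. Theorem
  \ref{local} now applies to the starting point $(0,0,w_{n_0})$, and (2)
  follows because $\lambda\le L$.
\end{proof}

By Remark \ref{smalleps}, the first stage could instead keep
$\varepsilon,\alpha,\beta_1$ and change only $\beta_2$, at the price of
a slower rate during that stage. If the given parameters already satisfy
\eqref{large}, no restart is needed.

\begin{remark}
  Theorem \ref{global} contains \cite[Theorem 4.1]{FG}, which assumes in
  addition that $C$ is nonnegative and globally Lipschitz, that $w^*$ is
  its only global minimum, and that
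  \[
    C(w')\le C(w)+\langle\nabla C(w),w'-w\rangle
    +\frac M2\Vert w'-w\Vert^2
  \]
  at points $w$ of differentiability, for $w'$ within a fixed distance
  of $w$. Those hypotheses serve the descent result
  \cite[Theorem 3.5]{FG}, which we neither use nor reprove.

  The hypothesis $w_0\in B(w^*,R)$ also appears in
  \cite[Theorem 4.1]{FG}, and it cannot be omitted. The function
  $C(w)=\min\{\Vert w\Vert^2,1\}$ meets all the other hypotheses, with
  $w^*=0$ and $\delta=\mu=M=2$, but Generalized Adam started at
  $(0,0,w_0)$ with $\Vert w_0\Vert>1$ never moves.
\end{remark}

\begin{thebibliography}{13}

\bibitem{BW} S. Bock, M. Wei{\ss}, A proof of local convergence for the
  Adam optimizer, in: \emph{International Joint Conference on Neural
  Networks} (2019), 1--8. See also: Local convergence of adaptive
  gradient descent optimizers, arXiv:2102.09804.

\bibitem{C} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis},
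  Wiley, New York, 1983.

\bibitem{DMU} S. De, A. Mukherjee, E. Ullah, Convergence guarantees for
  RMSProp and ADAM in non-convex optimization and their comparison to
  Nesterov acceleration, preprint (2018), arXiv:1807.06766.

\bibitem{DJR} S. Dereich, A. Jentzen, A. Riekert, Sharp higher order
  convergence rates for the Adam optimizer, preprint (2025),
  arXiv:2504.19426.

\bibitem{FG} J. Ferrera, J. G\'omez Gil, Convergence of ADAM for
  Lipschitz objective functions, arXiv preprint (March 2024).

\bibitem{GIGM} C. Guille-Escuret, A. Ibrahim, B. Goujaud,
  I. Mitliagkas, Gradient descent is optimal under lower restricted
  secant inequality and upper error bound (2022), arXiv:2203.00342.

\bibitem{KB} D. Kingma, J. Ba, Adam: a method for stochastic
  optimization, in: \emph{International Conference on Learning
  Representations} (2015).

\bibitem{L} Z. Liu, Adam converges in nonsmooth nonconvex optimization,
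  preprint (2026), arXiv:2606.22326.

\bibitem{P} B. T. Polyak, \emph{Introduction to Optimization},
  Optimization Software, New York, 1987.

\bibitem{RKK} S. J. Reddi, S. Kale, S. Kumar, On the convergence of Adam
  and beyond, in: \emph{International Conference on Learning
  Representations} (2018).

\bibitem{XHLT} N. Xiao, X. Hu, X. Liu, K.-C. Toh, Adam-family methods
  for nonsmooth optimization with convergence guarantees (2023),
  arXiv:2305.03938.

\bibitem{ZRSKK} M. Zaheer, S. J. Reddi, D. Sachan, S. Kale, S. Kumar,
  Adaptive methods for nonconvex optimization, in: \emph{Advances in
  Neural Information Processing Systems} 31 (2018).

\bibitem{ZCSSL} Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo, Adam can
  converge without any modification on update rules, in: \emph{Advances
  in Neural Information Processing Systems} 35 (2022).

\end{thebibliography}
\end{document}
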